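\documentclass[12pt,twoside]{amsart}

\usepackage{amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\kappa}{\varkappa}

\begin{document}

\title[The energy threshold for antipodal codes]{The energy threshold for optimality of the biorthogonal code among antipodal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study codes made of $k$ antipodal pairs of vectors in $\mathbb R^n$, $n\ge k$, with a given total energy. For $k=2$ Balitskiy, Karasev, and Tsigler proved that orthogonal vectors of equal length minimize the error probability in Gaussian noise among such codes. For larger $k$ they suggested that this holds above some energy. We prove that for every $k\ge3$ there is a threshold $E_0(k)>0$ such that this configuration is optimal among antipodal codes if and only if the energy is at least $E_0(k)$. We bound the threshold explicitly from above and find its asymptotics, with leading term $4k\ln k$. The main tool is a dilation inequality for orthogonal configurations with bounded lengths.
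\end{abstract}

\maketitle

\section{Introduction}

Let one of the vectors $v_1,\ldots,v_N\in\mathbb R^n$ be chosen uniformly at random, perturbed by a standard Gaussian noise, and decoded to the nearest vector of the list. The decoding succeeds with probability $P/N$, where
\[
P(v_1,\ldots,v_N)=(2\pi)^{-n/2}\int_{\mathbb R^n}\max_i e^{-|x-v_i|^2/2}\;dx .
\]
We want to maximize $P$ over \emph{antipodal} configurations $\pm v_1,\ldots,\pm v_k$ with a given total energy $E=2(|v_1|^2+\dots+|v_k|^2)>0$. We always assume $n\ge k$ and allow zero vectors. The natural candidate is the \emph{biorthogonal code}, in which the $v_i$ are pairwise orthogonal and have equal lengths.

\begin{remark}
Our normalization of the noise and the energy agrees with the tables in~\cite[Section~5]{bkt2017}. For a noise of another variance all energies should be multiplied by this variance.
\end{remark}

Much is known when the length of every vector is prescribed. For $n+1$ vectors of equal length the regular simplex is optimal; this is the weak simplex conjecture, proved by Mulgund~\cite{mul2026a}, see also~\cite{syxi2026} for the equality cases. The stronger conjectures on Gaussian measures of simplices and on spherical caps discussed in~\cite{bkt2017} were established in~\cite{mul2026b} and~\cite{jltw2026}. For antipodal configurations with prescribed lengths, Balitskiy, Karasev, and Tsigler~\cite[Theorem~3.2]{bkt2017} showed that orthogonal directions are the best.

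These results do not say how a given total energy should be shared, and Steiner's example~\cite{stein1994} shows that equal shares can be a bad choice. In the limit of zero energy our problem concerns the mean width of an orthogonal cross-polytope, and Ambrus~\cite{amb2012} proved that equal lengths actually \emph{minimize} it. On the positive side, by~\cite[Theorem~4.1]{bkt2017} the biorthogonal code is optimal at every energy if $k=2$. Numerical experiments with $3\le k\le6$ led the authors of~\cite{bkt2017} to end their paper with the following suggestion.

\begin{conjecture}[Balitskiy--Karasev--Tsigler]
\label{conjecture:threshold}
For every $k$, the biorthogonal code is optimal among antipodal configurations of $k$ pairs once the energy exceeds some threshold $E_0(k)$.
\end{conjecture}

In Theorem~\ref{theorem:threshold} we prove this together with its converse. For every $k\ge 3$ there is a number
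\[
0<E_0(k)\le 8k+24k\ln(k-2)
\]
such that the biorthogonal code is optimal among antipodal configurations \emph{if and only if} $E\ge E_0(k)$, and it is the only optimum for $E>E_0(k)$. In Theorem~\ref{theorem:asymptotics} we locate the threshold for $k\to\infty$:
\[
E_0(k)=2k\left(\sqrt{2\ln k}+\sqrt{\ln\ln k-\ln(4\pi)+o(1)}\right)^2 .
\]
We do not determine the optimal lengths below the threshold.

The text goes as follows. In Section~\ref{section:slicing} we pass to orthogonal configurations and differentiate $P$ in the lengths. In Section~\ref{section:critical} we show that a critical configuration with unequal lengths has no long vectors. In Section~\ref{section:dilation} we prove that an orthogonal configuration without long vectors that is at least as good as a biorthogonal code remains so when both are shrunk. Section~\ref{section:threshold} combines these facts, and Section~\ref{section:asymptotics} treats large $k$. The proofs need no computer, only a few values of elementary functions and of the normal distribution function.

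\section{Slicing and the first variation}
\label{section:slicing}

Let $g,g_1,g_2,\ldots$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi$. Put $Q=1-\Phi$, $\Psi=2\Phi-1$, and $t_\pm=\max(\pm t,0)$. On $(0,\infty)$ the ratio $Q(x)/\phi(x)$ decreases and $xQ(x)/\phi(x)$ increases. The function $\Psi$ is concave there, so $\Psi(x)/x$ decreases, starting from $\sqrt{2/\pi}$, and $r=\Psi'/\Psi$ decreases too. For $\rho(x)=xr(x)$ integration by parts gives $1-\rho(x)=\E(g^2\mid |g|\le x)$. Hence $\rho$ strictly decreases and
\begin{equation}
\label{equation:rho}
0\le 1-\rho(x)\le\min(1,x^2/3),\qquad \rho'(x)=r(x)\bigl(1-\rho(x)-x^2\bigr)\ge -x .
\end{equation}

For $a=(a_1,\ldots,a_k)\in[0,\infty)^k$ we write $u_i=a_i^2$ and denote by $P(a)$ the value of $P$ at the orthogonal configuration $\pm a_1e_1,\ldots,\pm a_ke_k$. Thus
\[
P(a)=\E\max_i e^{X_i},\qquad X_i=a_i|g_i|-u_i/2,\qquad \E e^{X_i}\le2 .
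\]
Biorthogonal codes correspond to the \emph{constant} vectors $c\one=(c,\ldots,c)$. The first assertion of the next lemma is~\cite[Theorem~3.2]{bkt2017}.

\begin{lemma}
\label{lemma:sidak}
If $|v_i|=a_i$ then $P(\pm v_1,\ldots,\pm v_k)\le P(a)$. For $a=c\one$, $c>0$, equality holds only if the $v_i$ are pairwise orthogonal.
\end{lemma}

\begin{proof}
With $W$ a standard Gaussian vector, slicing gives
\[
P(\pm v_1,\ldots,\pm v_k)=\int_{-\infty}^{\infty}e^t\Pr\bigl(\exists i\ |W\cdot v_i|>t+u_i/2\bigr)\;dt .
\]
By \v{S}id\'ak's inequality~\cite{sidak1967}, the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. So orthogonal vectors maximize every slice.

Let $\xi_i=W\cdot v_i/c$, and suppose that $\xi_1,\xi_2$ have correlation $\varrho\ne0$. For $y\to\infty$,
\[
\Pr(\max_i|\xi_i|>y)\le 2kQ(y)-\Pr(|\xi_1|>y,\ |\xi_2|>y)=2kQ(y)-e^{-y^2/(1+|\varrho|)+o(y^2)},
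\]
while independent variables give $2kQ(y)-O(e^{-y^2})$. So the inequality is strict in all high slices.
\end{proof}

For $a_i>0$ put $x_i(t)=t/a_i+a_i/2$. The distribution function $F_i$ and the density $f_i$ of $X_i$ vanish for $t<-u_i/2$, and for $t>-u_i/2$ we have
\[
F_i=\Psi(x_i),\qquad f_i=\frac{2\phi(x_i)}{a_i},\qquad h_i:=\frac{f_i}{F_i}=\frac{r(x_i)}{a_i}.
\]
Each $h_i$ decreases in $t$. For $a\in(0,\infty)^k$ let $t_0=-\frac12\min_i u_i$ and define the weights
\[
w_{ij}=\int_{t_0}^\infty e^tf_if_j\prod_{m\ne i,j}F_m\;dt\quad(i\ne j),\qquad
w_{ii}=\frac{2\phi(a_i)}{a_i}\prod_{m\ne i}F_m(-u_i/2).
\]
The weight $w_{ij}$ comes from the wall between the Voronoi regions of $a_ie_i$ and $a_je_j$. The weight $w_{ii}$ comes from the wall between $a_ie_i$ and $-a_ie_i$, and it vanishes unless $a_i$ is strictly smaller than all other lengths. Expressing a first variation through walls is a familiar idea, compare~\cite{csi1998,mul2026b}.

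\begin{lemma}
\label{lemma:variation}
Let $k\ge2$ and $M_i=\max_{m\ne i}X_m$. On $(0,\infty)^k$ we have
\begin{equation}
\label{equation:derivative}
\partial_iP=2\,\E\,\phi\bigl(x_i(M_i)_+-a_i\bigr)=a_iD_i,\qquad\text{where}\quad D_i=\sum_{j=1}^k w_{ij}.
\end{equation}
A maximizer of $P(a)$ at a given energy has positive coordinates and satisfies $D_1=\dots=D_k$.
\end{lemma}

\begin{proof}
Conditionally on $M_i=t$, the derivative of $\E\max(e^{X_i},e^t)$ in $a_i$ is
\[
2\int_{x_i(t)_+}^\infty(y-a_i)\phi(y-a_i)\;dy=2\phi\bigl(x_i(t)_+-a_i\bigr).
\]
This equals $a_ie^tf_i(t)$ for $t>-u_i/2$ and $2\phi(a_i)$ for smaller $t$. Averaging over $M_i$ gives \eqref{equation:derivative}.

The first formula in \eqref{equation:derivative} also holds if some other coordinates vanish, and shows that $P$ is Lipschitz. It also gives $\partial_iP\ge2\phi(a_i)\Pr(M_i\le0)$, where the probability is positive. So raising a zero coordinate to a small $\delta$ gains at least a constant times $\delta$, and rescaling to the original energy costs $O(\delta^2)$. Hence a maximizer has no zero coordinates, and the Lagrange rule applies.
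\end{proof}

\begin{remark}
If $k=2$ and $a_1>a_2>0$ then $D_2-D_1=w_{22}>0$. This recovers~\cite[Theorem~4.1]{bkt2017}. From now on $k\ge3$.
\end{remark}

We will use one more form of the weights. For $i\neq j$ put
\[
\tau_{ij}^2=\frac{u_iu_j}{u_i+u_j},\qquad G_{ij}(t)=1_{t>t_0}\prod_{m\ne i,j}F_m(t),\qquad \omega(q)=\frac{4\phi(\sqrt q/2)}{\sqrt q}.
\]
The terms linear in $t$ cancel in the exponent of $e^tf_if_j$, so
\begin{equation}
\label{equation:weight}
w_{ij}=\frac{2e^{-(u_i+u_j)/8}}{\pi a_ia_j}\int e^{-t^2/(2\tau_{ij}^2)}G_{ij}(t)\;dt=\omega(u_i+u_j)\,\E\, G_{ij}(\tau_{ij}g).
\end{equation}
Let $p_{ij}$ be the probability density on $(t_0,\infty)$ proportional to this integrand, extended to $t_0$ by continuity. We write $\E_{ij}$ for the mean of a function of $t$ with respect to $p_{ij}$.

\section{Critical configurations with unequal lengths}
\label{section:critical}

Throughout the rest of the paper we put
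\[
U_k=4+12\ln(k-2).
\]

\begin{lemma}
\label{lemma:bounded}
Let $a_1\ge\dots\ge a_k>0$, $a_1>a_k$, and $D_1=\dots=D_k$. Then $w_{1l}\ge w_{kl}$ for some $1<l<k$, and $u_1<U_k$.
\end{lemma}

\begin{proof}
The first assertion follows from $D_1=D_k$ and $w_{11}=0$. Fix such an $l$ and put
\[
\alpha=a_k/a_1,\qquad \theta=\tau_{kl}/\tau_{1l}\in[\alpha,1],\qquad \lambda_m=-\ln F_m(0)=-\ln\Psi(a_m/2).
\]
Note that $\lambda_1\le\dots\le\lambda_k$.

Let us compare $G_{1l}(t)$ with $G_{kl}(\theta t)$. For $t\le0$ the former does not exceed the latter, because $F_k(t)\le F_1(t)$ and $t\le\theta t$. For $t>0$ we use that $\ln\Psi$ is concave and negative, which gives $\Psi(c+z)\le\Psi(c)^{\beta-1}\Psi(c+\beta z)$ for $c,z>0$ and $0\le\beta\le1$. Therefore
\[
F_m(t)\le e^{(1-\theta)\lambda_m}F_m(\theta t),\qquad
F_k(t)\le\Psi(a_1/2+t/a_k)\le e^{(1-\theta\alpha)\lambda_1}F_1(\theta t).
\]
Here $1-\theta\le1-\alpha$ and $1-\theta\alpha\le2(1-\alpha)$. On the other hand, since $u_l\le u_1$ and $\ln(1+\alpha^2)$ is convex on $[0,1]$,
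\[
\ln\frac{\omega(u_k+u_l)}{\omega(u_1+u_l)}\ge\frac{u_1(1-\alpha^2)}8+\frac12\ln\frac2{1+\alpha^2}\ge(1-\alpha)\left(\frac{u_1}8+\frac{\ln2}2\right).
\]
By \eqref{equation:weight}, the inequality $w_{1l}\ge w_{kl}$ thus forces
\begin{equation}
\label{equation:crowded}
2\lambda_1+\sum_{m\ne1,l,k}\lambda_m\ge\frac{u_1}8+\frac{\ln2}2 .
\end{equation}

Suppose that $u_1\ge U_k$. If $k=3$ then the left hand side is at most $-2\ln\Psi(1)<0.77$ and the right hand side exceeds $0.84$, a contradiction. Let $k\ge4$. Then $u_1>12$, so $2Q(a_1/2)\le 2Q(\sqrt3)<0.084$ and $\lambda_1<0.088$. Since $\lambda_1\le\lambda_l$, we get from \eqref{equation:crowded}
\[
\Lambda:=\sum_{1<m<k}\lambda_m>1.75 .
\]
The probability that at most one of $X_2,\ldots,X_k$ is positive equals
\[
e^{-\Lambda-\lambda_k}\Bigl(e^{\lambda_k}+\sum_{1<m<k}(e^{\lambda_m}-1)\Bigr)
\le e^{-\Lambda}\Bigl(1+\sum_{1<m<k}(1-e^{-\lambda_m})\Bigr)\le e^{-\Lambda}(1+\Lambda)<0.48 .
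\]
For $t\ge0$ we have $e^tF_1(t)>0.916$ and
\[
\frac{f_i(t)}{1-F_i(t)}=\frac{\phi(x_i)}{a_iQ(x_i)}\ge\frac{\phi(a_i/2)}{a_iQ(a_i/2)}\ge\frac{\phi(a_1/2)}{a_1Q(a_1/2)}=:\kappa .
\]
Summing over ordered pairs of distinct $i,j\ge2$, we obtain
\[
(k-2)D_1=\sum_{i\ge2}D_i-D_1\ge\sum_{i,j}w_{ij}\ge0.916\,\kappa\int_0^\infty\sum_{i,j}(1-F_i)f_j\prod_{m\ne1,i,j}F_m\;dt>0.47\kappa,
\]
because the last integrand is the density of the second largest of $X_2,\ldots,X_k$. In the other direction, \eqref{equation:derivative} and the Cauchy--Schwarz inequality give
\[
D_1=\frac2{a_1}\E\,\phi\Bigl(\frac{M_1}{a_1}-\frac{a_1}2\Bigr)\le\frac{2\phi(a_1/2)}{a_1}\E e^{M_1/2}\le2Q(a_1/2)\,\kappa\sqrt{2(k-1)}.
\]
Finally, $2(k-1)\le3(k-2)$ and $2Q(a_1/2)\le0.084\,e^{(12-u_1)/8}\le0.084\,e\,(k-2)^{-3/2}$. Hence $(k-2)D_1\le0.084\sqrt3\,e\,\kappa<0.4\kappa$, a contradiction.
\end{proof}

This already proves Conjecture~\ref{conjecture:threshold}. It leaves open the possibility that the biorthogonal code gains and loses optimality several times as the energy grows, and we now rule this out.

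\section{Dilations of orthogonal configurations}
\label{section:dilation}

\subsection{Growth rates of the weights}

Let $a_1\ge\dots\ge a_k>0$, so that $t_0=-u_k/2$. Define
\[
\sigma_{ij}=\frac d{ds}\Big|_{s=1}\ln\bigl(s\,w_{ij}(sa)\bigr),\qquad
\sigma_i=\frac d{ds}\Big|_{s=1}\ln\bigl(s\,D_i(sa)\bigr)=\frac1{D_i}\sum_jw_{ij}\sigma_{ij}.
\]
A weight $w_{ii}$ that vanishes at $a$ vanishes at every $sa$, and such terms are read as zero. For $i\neq j$, changes of variable in \eqref{equation:weight} give, with $C=2/(\pi a_ia_j)$,
\begin{equation}
\label{equation:scaled}
\begin{split}
s\,w_{ij}(sa)&=Ce^{-s^2(u_i+u_j)/8}\int_{st_0}^\infty e^{-t^2/(2\tau_{ij}^2)}\prod_{m\ne i,j}\Psi\Bigl(\frac t{a_m}+\frac{sa_m}2\Bigr)\;dt\\
&=Cse^{-s^2(u_i+u_j)/8}\int_{t_0}^\infty e^{-s^2t^2/(2\tau_{ij}^2)}\prod_{m\ne i,j}\Psi(sx_m(t))\;dt .
\end{split}
\end{equation}
For the diagonal weights,
\begin{equation}
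\label{equation:scaled-diagonal}
s\,w_{ii}(sa)=\frac{2\phi(sa_i)}{a_i}\prod_{m\ne i}\Psi\Bigl(s\,\frac{(u_m-u_i)_+}{2a_m}\Bigr).
\end{equation}
Differentiating these three expressions, we find
\begin{align}
\sigma_{ij}&=-\frac{u_i+u_j}4+\frac12\E_{ij}\sum_{m\ne i,j}u_mh_m+\frac{u_k}2p_{ij}(t_0),\label{equation:sigma1}\\
\sigma_{ij}&=1-\frac{u_i+u_j}4-\frac{\E_{ij}t^2}{\tau_{ij}^2}+\E_{ij}\sum_{m\ne i,j}\rho(x_m),\label{equation:sigma2}\\
\sigma_{kk}&=-u_k+\sum_{m<k}\rho(x_m(t_0))\qquad\text{if }w_{kk}>0.\label{equation:sigma3}
\end{align}

\begin{lemma}
\label{lemma:moments}
For $i\ne j$ we have $\E_{ij}t^2\ge\frac23\tau_{ij}^2$ and $\E_{ij}t_-\le u_k/10$.
\end{lemma}

\begin{proof}
The function $G_{ij}$ is nondecreasing and vanishes for $t\le t_0$. So $p_{ij}$ is a mixture of the laws of $\tau_{ij}g$ conditioned on $g>-z$, where $z\le u_k/(2\tau_{ij})$, and it suffices to consider one such law. The case $z\le0$ is clear. For $z>0$ we have $z\phi(z)<1/4$, so $\Phi(z)\ge1/2+z\phi(z)\ge3z\phi(z)$ and
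\[
\E(g^2\mid g>-z)=1-z\phi(z)/\Phi(z)\ge2/3 .
\]
It remains to show that $\E(g_-\mid g>-z)\le z/5$, which means
\[
\psi(z):=z\Phi(z)+5\phi(z)-5\phi(0)\ge0 .
\]
We have $\psi'(z)=\Phi(z)-4z\phi(z)$ and $\psi''(z)=(4z^2-3)\phi(z)$. On $[\sqrt3/2,\infty)$ the function $\psi$ is convex and lies above its tangent at $1.3$. This tangent is positive there, as $\psi(1.3)=0.036\ldots$ and $\psi'(1.3)=0.012\ldots$. On $[0,\sqrt3/2]$ the function is concave and $\psi(0)=0$, so it is nonnegative there too.
\end{proof}

The next lemma says that among the off-diagonal weights in a row, the one that involves the longest vector has the smallest growth rate. Put
\[
\chi(\epsilon)=\tfrac85\epsilon-1+e^{-\epsilon}\ge\tfrac35\epsilon .
\]

\begin{lemma}
\label{lemma:walls}
If the indices $1,j,l$ are distinct and $\epsilon=(u_1-u_j)/8$, then $\sigma_{jl}-\sigma_{1l}\ge\chi(\epsilon)$.
\end{lemma}

\begin{proof}
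The case $\epsilon=0$ holds by symmetry, so let $\epsilon>0$. Put
\[
G=1_{t>t_0}\prod_{m\ne1,j,l}F_m,\qquad S=\sum_{m\ne1,j,l}u_mh_m .
\]
By \eqref{equation:sigma1} we have $\sigma_{jl}-\sigma_{1l}=2\epsilon-(A+B)/2$, where
\[
A=u_j\E_{1l}h_j-u_1\E_{jl}h_1,\qquad B=\E_{1l}S-\E_{jl}S+u_k\bigl(p_{1l}(t_0)-p_{jl}(t_0)\bigr).
\]
We will show that $A\le2(1-e^{-\epsilon})$ and $B\le4\epsilon/5$. We repeatedly use Chebyshev's inequality: two functions of $t$ that are monotone in the same direction have nonnegative covariance.

The definition of the weights gives $w_{1l}\E_{1l}h_j=w_{jl}\E_{jl}h_1$, so that
\[
A=u_j\,\E_{1l}h_j\cdot\Bigl(1-\frac{u_1w_{1l}}{u_jw_{jl}}\Bigr).
\]
The bound for $A$ therefore follows from the first two steps below.

\emph{Step 1: $u_j\E_{1l}h_j\le2$.} The density $p_{1l}$ is proportional to $e^{-t^2/(2\tau_{1l}^2)}F_jG$. Removing the nondecreasing factor $G$ can only increase the mean of $h_j$. The Gaussian factor is a mixture of indicators of intervals $[-c,c]$, so it suffices to check that $u_j\int_{-c}^cf_j\le2\int_{-c}^cF_j$. With $y=(a_j/2-c/a_j)_+$ and $z=a_j/2+c/a_j$, this follows from the concavity of $\Psi$:
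\[
2\int_y^z\Psi\ge(z-y)\bigl(\Psi(z)+\Psi(y)\bigr)\ge(z+y)\bigl(\Psi(z)-\Psi(y)\bigr)\ge a_j\bigl(\Psi(z)-\Psi(y)\bigr).
\]

\emph{Step 2: $u_1w_{1l}\ge e^{-\epsilon}u_jw_{jl}$.} Let $\eta(t,c)=c^{-1}e^{t^2/(2c^2)}\Psi(t/c+c/2)$. By \eqref{equation:weight}, the difference $u_1e^{u_1/8}w_{1l}-u_je^{u_j/8}w_{jl}$ is a positive multiple of
\begin{equation}
\label{equation:odd}
\int e^{-\frac{t^2}2\left(\frac1{u_1}+\frac1{u_j}+\frac1{u_l}\right)}G(t)\bigl(\eta(t,a_j)-\eta(t,a_1)\bigr)\;dt .
\end{equation}
For $t>t_0$ and $c\ge a_j$ put $z=t/c$ and $x=z+c/2>0$. Then
\[
-c^2e^{-z^2/2}\,\partial_c\eta=(1+z^2)\Psi(x)+(4z-2x)\phi(x)=4z\phi(0)+2\int_0^x(y-z)^2\phi(y)\;dy .
\]
Consequently, for $t>t_0$,
\[
\eta(t,a_j)-\eta(t,a_1)\ge4\phi(0)\,t\int_{a_j}^{a_1}c^{-3}e^{t^2/(2c^2)}\;dc .
\]
The right hand side is odd in $t$ and positive for $t>0$. Since $G(t)\ge G(-t)$ for $t>0$, the integral \eqref{equation:odd} is nonnegative.

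\emph{Step 3: $B\le4\epsilon/5$.} The ratio $L=p_{1l}/p_{jl}$ extends smoothly to $[t_0,\infty)$, and
\[
(\ln L)'=(t/u_j+h_j)-(t/u_1+h_1).
\]
This is nonnegative for $t>0$. Indeed, $t(t/u_i+h_i)$ is the value of $z^2+zr(z+c)$ at $z=t/a_i$, $c=a_i/2$. The latter expression decreases in $c$. It increases in $z$, since with $x=z+c$ its derivative is $2z+r(x)+zr'(x)\ge\frac zx(2x+\rho'(x))>0$ by \eqref{equation:rho}. For $t\le0$ we have $x_j\le x_1$ and hence $h_j\ge h_1$. In both cases
\begin{equation}
\label{equation:negative-part}
\bigl((\ln L)'\bigr)_-\le\Bigl(\frac1{u_j}-\frac1{u_1}\Bigr)t_-=\frac{8\epsilon}{u_1u_j}\,t_- .
\end{equation}

What follows is a one-sided version of the asymmetric Brascamp--Lieb inequality of Menz and Otto~\cite{mo2013}. Write $p=p_{jl}$ and take covariances with respect to $p$. Then
\[
B=\Cov(S,L)+u_kp(t_0)\bigl(L(t_0)-\E_{jl}L\bigr).
\]
This expression is linear in $L$, and it is nonpositive on nondecreasing functions. The function $H(t)=\int_t^\infty(L')_-$ is bounded and nonincreasing, and $L-H$ is nondecreasing. So replacing $L$ by $H$ gives an upper bound for $B$. Next, $u_k\le u_1$, and the function
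\[
u_1(\ln p)'-S=-\frac{u_1t}{\tau_{jl}^2}+u_1h_1+\sum_{m\ne1,j,l}(u_1-u_m)h_m
\]
is nonincreasing. Using Chebyshev's inequality and then integrating by parts, we get
\begin{align*}
B&\le u_1\Bigl(\int_{t_0}^\infty p'\,(H-\E_{jl}H)\;dt+p(t_0)\bigl(H(t_0)-\E_{jl}H\bigr)\Bigr)\\
&=u_1\int_{t_0}^\infty p\,(L')_-\;dt=u_1\E_{1l}\bigl((\ln L)'\bigr)_- .
\end{align*}
By \eqref{equation:negative-part} and Lemma~\ref{lemma:moments}, this is at most $8\epsilon u_k/(10u_j)\le4\epsilon/5$.
\end{proof}

\subsection{The shortest pair}

Lemma~\ref{lemma:walls} says nothing about $w_{kk}$. We now show that this weight cannot spoil the comparison in the range of lengths given by Lemma~\ref{lemma:bounded}.

\begin{lemma}
\label{lemma:rows}
If $U_k\ge u_1\ge\dots\ge u_k>0$ and $u_1>u_k$, then $\sigma_l>\sigma_1$ for some $l$.
\end{lemma}

\begin{proof}
Suppose that $\sigma_l\le\sigma_1$ for all $l$. Put $\epsilon=(u_1-u_k)/8>0$. From now on the index $l$ runs over $1<l<k$. We have $w_{ll}=0$, so Lemma~\ref{lemma:walls} gives $\sigma_{1l}\le\sigma_l\le\sigma_1$. By the definition of $\sigma_1$,
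\[
w_{1k}(\sigma_{1k}-\sigma_1)=\sum_lw_{1l}(\sigma_1-\sigma_{1l})\ge0 .
\]
Thus $\sigma_{kl}\ge\sigma_{1k}\ge\sigma_1$, again by Lemma~\ref{lemma:walls}. Now $\sigma_k\le\sigma_1$ means that
\[
w_{kk}(\sigma_1-\sigma_{kk})\ge\sum_l\bigl(w_{1l}(\sigma_1-\sigma_{1l})+w_{kl}(\sigma_{kl}-\sigma_1)\bigr).
\]
In each summand the two differences are nonnegative and add up to at least $\chi(\epsilon)$. Hence $w_{kk}>0$, the number $\Delta=\sigma_{1k}-\sigma_{kk}$ is positive, and
\begin{equation}
\label{equation:bad}
\chi(\epsilon)\sum_l\min(w_{1l},w_{kl})\le w_{kk}\Delta .
\end{equation}
We will deduce from this that $u_1>U_k$.

First we bound $\Delta$. Put $x=x_1(t_0)=4\epsilon/a_1$, so that $x^2=2\epsilon(1-u_k/u_1)$. From \eqref{equation:sigma2}, \eqref{equation:sigma3}, Lemma~\ref{lemma:moments}, the monotonicity of $\rho$, and \eqref{equation:rho} we get
\[
0<\Delta\le\frac{3u_k-u_1}4+\frac13-\rho(x)\le\frac{u_k}2-2\epsilon-\frac23+\min\Bigl(1,\frac{x^2}3\Bigr).
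\]
With $x^2\le2\epsilon$ this gives $u_k>8\epsilon/3$, that is, $u_1<4u_k$. So in fact $x^2\le3\epsilon/2$. Put $\epsilon'=\min(\epsilon,2)$ and $v=u_k-4\epsilon+\epsilon'$. Then
\begin{equation}
\label{equation:v}
0<\Delta\le\frac{3v-4}6,\qquad u_k\ge v+3\epsilon,\qquad\frac{u_1}6-\frac{u_k}2=\frac{\epsilon'-v}3 .
\end{equation}

Next we bound the weights. Let $\Pi_l=\prod_{m\ne1,l,k}F_m(t_0)$. Since $x_l(t_0)\le x$,
\[
w_{kk}\le\frac{2\phi(a_k)}{a_k}\Psi(x)^2\,\Pi_l .
\]
For all real $t$ we have $G_{1l}(t)\ge\Pi_l\Psi((t-t_0)/a_k)$ and $G_{kl}(t)\ge\Pi_l\Psi((t-t_0)/a_1)$; the right hand sides are negative for $t<t_0$. Substitute this into \eqref{equation:weight} and use the identity $\E\Psi(\alpha+\beta g)=\Psi(\alpha/\sqrt{1+\beta^2})$. With $\gamma=\frac12u_k(u_1u_k+u_1u_l+u_ku_l)^{-1/2}$ we obtain
\[
w_{il}\ge\Pi_l\,\omega(u_i+u_l)\,\Psi\bigl(\gamma\sqrt{u_i+u_l}\bigr)\qquad\text{for } i=1,k .
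\]
The function $\omega(q)\Psi(\gamma\sqrt q)$ decreases, so the bound with $i=1$ is the smaller one. Also,
\[
\gamma\sqrt{u_1+u_l}=\frac{u_k}{2\sqrt{u_k+\tau_{1l}^2}}\ge\frac{u_k}{\sqrt{4u_k+2u_1}}=:y .
\]
Thus $\min(w_{1l},w_{kl})\ge\Pi_l\,\omega(2u_1)\Psi(y)$, and \eqref{equation:bad} implies
\begin{equation}
\label{equation:k}
k-2\le\frac{a_1}{\sqrt2\,a_k}\cdot\frac{\Psi(x)^2}{\Psi(y)}\cdot\frac{\Delta}{\chi(\epsilon)}\,e^{u_1/4-u_k/2}.
\end{equation}

In terms of $\beta=u_1/u_k$ we have $x/y=(\beta-1)\sqrt{1/2+1/\beta}$. This increases in $\beta$, equals $1$ at $\beta=2$, and is at most $\beta-1=8\epsilon/u_k$ for $\beta\ge2$. Hence, by the concavity of $\Psi$ and \eqref{equation:v},
\[
\frac{\Psi(x)}{a_k\Psi(y)}\le\frac{\max(1,x/y)}{a_k}\le\max\Bigl(\frac1{\sqrt v},\frac{8\epsilon}{(v+3\epsilon)^{3/2}}\Bigr)\le\frac{16}{9\sqrt{3v}},
\]
where the last step is the inequality of arithmetic and geometric means for $v,3\epsilon/2,3\epsilon/2$. We bound the other factor $\Psi(x)$ in \eqref{equation:k} by $\sqrt{2/\pi}\cdot4\epsilon/a_1$ and use \eqref{equation:v} again:
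\begin{equation}
\label{equation:product}
(k-2)e^{-u_1/12}\le\frac4{\sqrt\pi}\cdot\frac{16}{9\sqrt3}\cdot\frac{\epsilon e^{\epsilon'/3}}{\chi(\epsilon)}\cdot\frac{(3v-4)e^{-v/3}}{6\sqrt v}.
\end{equation}

The third factor is at most $1.67$. Indeed, $\chi(\epsilon)/\epsilon=\frac85-\int_0^1e^{-\epsilon s}ds$ is concave and increasing, while $e^{\epsilon/3}$ is convex. So it suffices to check $\epsilon\to0$ and $\epsilon=2$, where the factor equals $5/3$ and $1.668\ldots$. The fourth factor, for $v>4/3$, is largest at the root $v=3.418\ldots$ of $6v^2-17v-12$, where it equals $0.1804\ldots$. So the right hand side of \eqref{equation:product} is less than
\[
2.26\cdot1.03\cdot1.67\cdot0.181<0.71<e^{-1/3}.
\]
This means $u_1>4+12\ln(k-2)$, a contradiction.
\end{proof}

\subsection{The dilation inequality}

Put $R(a)=\frac d{ds}\big|_{s=1}P(sa)$.

\begin{theorem}
\label{theorem:dilation}
Let $k\ge3$, let $a\in(0,\sqrt{U_k}]^k$ be nonconstant, and let $c>0$.
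\begin{enumerate}
\item If $P(a)=P(c\one)$ then $R(a)<R(c\one)$.
\item If $P(a)\ge P(c\one)$ then $P(sa)>P(sc\one)$ for all $0<s<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The two configurations need not have the same energy. In form the statement resembles the S-inequality of Lata{\l}a and Oleszkiewicz~\cite{lo1999} on dilations of symmetric convex sets, which we do not use.
\end{remark}

\begin{proof}
We have $\frac{\partial}{\partial a_i}P(sa)=s^2a_iD_i(sa)$. By \eqref{equation:scaled} and \eqref{equation:scaled-diagonal}, the $s$-derivative of this expression exists and is continuous in $(s,a)$. So we may change the order of differentiation. Thus $R$ is continuously differentiable on $(0,\infty)^k$ and
\[
\partial_iR=(1+\sigma_i)\,\partial_iP .
\]

Let $a^*$ maximize $R$ on the intersection of the level set $\{P=P(a)\}$ with the cube $[\min_i a_i,\max_i a_i]^k$. We may assume $a_1^*\ge\dots\ge a_k^*$. Suppose that $a^*$ is nonconstant. Lemma~\ref{lemma:rows} gives an index $l$ with $\sigma_l>\sigma_1$ at $a^*$, and $a_l^*<a_1^*$ by symmetry. The partial derivatives of $P$ are positive, so we can move along the level set changing only these two coordinates, with initial velocity $e_l/\partial_lP-e_1/\partial_1P$. For a short time we stay in the cube, and $R$ starts to grow at the rate $\sigma_l-\sigma_1>0$. This contradiction shows that every maximizer is constant. The level set contains only one constant vector, which proves (1).

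By (1), the function $d(s)=P(sa)-P(sc\one)$ has negative derivative at each of its zeros in $(0,1]$. Hence if $d(s)\le0$ for some $s<1$, then $d<0$ on $(s,1]$. This proves (2).
\end{proof}

\section{The threshold of energy}
\label{section:threshold}

\begin{theorem}
\label{theorem:threshold}
For every $k\ge3$ there is a number $E_0(k)$ with
\[
0<E_0(k)\le8k+24k\ln(k-2)
\]
and the following property. For $n\ge k$ and $E>0$, the biorthogonal code maximizes $P$ among the configurations $\pm v_1,\ldots,\pm v_k\in\mathbb R^n$ of total energy $E$ if and only if $E\ge E_0(k)$. For $E>E_0(k)$ it is the only maximizer up to an orthogonal transformation.
\end{theorem}

\begin{remark}
The tables in~\cite{bkt2017} suggest that for $k=3,4,5,6$ the threshold lies in the intervals $(1,2)$, $(4,5)$, $(10,12)$, $(16,18)$ respectively. So the explicit upper bound appears to be far from sharp for small $k$.
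\end{remark}

\begin{proof}
By Lemma~\ref{lemma:sidak} it is enough to study the maximizers of $P(a)$ under the constraint $2|a|^2=E$. Let $\mathcal E$ be the set of energies at which a nonconstant maximizer exists. By Lemmas~\ref{lemma:variation} and~\ref{lemma:bounded}, such a maximizer lies in $(0,\sqrt{U_k})^k$. Hence $\mathcal E\subset(0,2kU_k)$.

The set $\mathcal E$ is not empty. This is essentially the result of Ambrus~\cite{amb2012}, and we include a short argument. By \eqref{equation:scaled} and \eqref{equation:scaled-diagonal}, as $s\to0$ we have, locally uniformly in $a$,
\[
s\,(D_1-D_2)(sa)\to\int_0^\infty\frac{\rho(t/a_1)-\rho(t/a_2)}{t^2}\sum_{l\ge3}\rho(t/a_l)\prod_{m=1}^k\Psi(t/a_m)\;dt .
\]
The limit is positive if $a_1>a_2$. For $a(y)=(\sqrt{1+y},\sqrt{1-y},1,\ldots,1)$ we have $\frac d{dy}P(sa(y))=\frac{s^2}2(D_1-D_2)(sa(y))$. Integrating over $0\le y\le1/2$ shows that $P(sa(1/2))>P(s\one)$ for small $s$.

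Put $E_0(k)=\sup\mathcal E\in(0,2kU_k]$. For $E>E_0(k)$ the constant vector is the only maximizer, and Lemma~\ref{lemma:sidak} gives the uniqueness of the configuration. By continuity the constant vector is also a maximizer at $E=E_0(k)$.

If $E<E_0(k)$, choose $E'\in\mathcal E$ with $E'>E$. Let $a$ be a nonconstant maximizer and $c\one$ the constant vector, both of energy $E'$. Theorem~\ref{theorem:dilation} with $s=\sqrt{E/E'}$ gives $P(sa)>P(sc\one)$. So the biorthogonal code of energy $E$ is not optimal.
\end{proof}

\section{The threshold for a large number of pairs}
\label{section:asymptotics}

\begin{theorem}
\label{theorem:asymptotics}
As $k\to\infty$,
\[
\sqrt{\frac{E_0(k)}{2k}}=\sqrt{2\ln k}+\sqrt{\ln\ln k-\ln(4\pi)+o(1)} .
\]
In particular, $E_0(k)=(4+o(1))\,k\ln k$.
\end{theorem}

\begin{proof}
Put $b=\sqrt{2\ln k}$ and note that $\sqrt{U_k}=O(b)$. Fix $\vartheta>0$. For large $k$ define $z>0$ and $c$ by
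\[
b\,\phi(z)=\vartheta,\qquad c=b+z,
\]
so that $z^2=\ln\ln k-\ln(\pi\vartheta^2)$. By Theorem~\ref{theorem:threshold} it suffices to show that, for large $k$, the vector $c\one$ is not optimal if $\vartheta>2$ and is optimal if $\vartheta<2$.

For $m\in\{k-1,k\}$ let $P_m(y)$ be the value of $P$ for the biorthogonal code of $m$ pairs of length $y$. With $Z=\max_{i<m}|g_i|$ we have
\[
P_m(y)=2m\,\E\,\Phi(y-Z),\qquad P_m'(y)=2m\,\E\,\phi(y-Z).
\]
Since $kQ(b\pm b^{-1/2})=e^{\mp(1+o(1))\sqrt b}$, we have $|Z-b|\le b^{-1/2}$ with probability $1-o(1/b)$. Also $zb^{-1/2}\to0$, and $y\phi(y-Z)$ decreases in $y$ for $y\ge Z+1$. Therefore $P_k(c)=2k-O(k/b)$ and, uniformly in $y$,
\begin{align}
yP_m'(y)&=(2\vartheta+o(1))k\qquad\text{for } |y-c|\le b^{-1/2},\label{equation:slope}\\
yP_m'(y)&\le(2\vartheta+o(1))k\qquad\text{for } c-b^{-1/2}\le y\le\sqrt{U_k}.\label{equation:slope-upper}
\end{align}

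Let $\vartheta>2$. Move one pair to the origin and share its energy equally among the others. By \eqref{equation:slope}, the new value of $P$ is at least
\[
P_{k-1}\Bigl(c\sqrt{\tfrac k{k-1}}\Bigr)=P_{k-1}(c)+\vartheta+o(1)\ge P_k(c)-2+\vartheta+o(1).
\]
So $c\one$ is not optimal for large $k$.

Now let $\vartheta<2$, and suppose that for infinitely many $k$ there is a nonconstant maximizer $a_1\ge\dots\ge a_k$ with $|a|^2=kc^2$. By Lemmas~\ref{lemma:variation} and~\ref{lemma:bounded}, $0<a_k<c<a_1<\sqrt{U_k}$. In what follows $k$ is large.

\emph{Step 1: $a_k\le b+\sqrt2$.} We may assume $a_k\ge b$. Lemma~\ref{lemma:bounded} gives $l$ with $w_{1l}\ge w_{kl}$. Since $a_1x_1\ge a_kx_k$, the concavity of $\Psi$ gives $a_1F_1\ge a_kF_k$. Hence
\[
1\ge\frac{w_{kl}}{w_{1l}}=\E_{1l}\frac{f_kF_1}{f_1F_k}\ge\E_{1l}\exp\Bigl(\frac{u_1-u_k}8\Bigl(1-\frac{4t^2}{u_1u_k}\Bigr)\Bigr),
\]
and Jensen's inequality yields $\E_{1l}t^2\ge u_1u_k/4$.

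The derivative $(\ln p_{1l})'=-t/\tau_{1l}^2+\sum_{m\ne1,l}h_m$ is positive at $t=0$. It is negative at $t=a_1b/2$: there $x_m\ge\sqrt{2t}\ge b$, so the sum is at most $kr(b)/b=O(1/b)$, while $t/\tau_{1l}^2\ge b/a_1$ is bounded away from zero. So the mode $t_*$ of $p_{1l}$ lies in $(0,a_1b/2)$. Since $p_{1l}(t_0)=0$ and $(\ln p_{1l})''\le-2/u_1$,
\[
1=-\int_{t_0}^\infty(t-t_*)\,p_{1l}'\;dt\ge\frac2{u_1}\E_{1l}(t-t_*)^2 .
\]
Thus $a_1a_k/2\le(\E_{1l}t^2)^{1/2}\le a_1b/2+a_1/\sqrt2$, as required.

\emph{Step 2: $M_k=b^2/2+o(b)$ in probability.} Markov's inequality and $\E e^{M_k}\le2k$ give the upper bound. For the lower bound put $t=b^2/2-b^{3/4}$. We have
\[
2k-O(k/b)\le P(a)\le e^t+\sum_i\E\bigl(e^{X_i}1_{X_i>t}\bigr)=o(k/b)+\sum_i2Q(t/a_i-a_i/2).
\]
An index with $a_i<b-b^{1/4}$ contributes at most $2Q(b^{1/4}/2-b^{-1/4})=o(1/b)$ to the sum, and any other index contributes at most $2$. The number of indices with $a_i>b+b^{1/4}$ is at most $kc^2/(b+b^{1/4})^2\le k(1-b^{-3/4})$. Hence at least $k/b$ indices $i<k$ satisfy $|a_i-b|\le b^{1/4}$. For each of them
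\[
x_i(t)=b+\frac{(a_i-b)^2/2-b^{3/4}}{a_i}\le b-b^{-1/2}.
\]
By independence, $\Pr(M_k\le t)\le\exp\bigl(-\frac{2k}bQ(b-b^{-1/2})\bigr)\to0$.

\emph{Step 3: lengthening the shortest pair.} Put $a'=(a_1,\ldots,a_{k-1},c)$ and $s_0=|a|/|a'|$. Then $\ln(1/s_0)\le(1-u_k/c^2)/(2k)$. For $s_0\le s\le1$ define $c_s$ by $P_k(c_s)=P(sa')$. Since $P(a')\ge P(a)\ge P_k(c)$, Theorem~\ref{theorem:dilation}(2) gives $c_s\ge sc\ge c-b^{-1/2}$, and $c_s\le a_1$ by the monotonicity of $P$. So Theorem~\ref{theorem:dilation}(1) and \eqref{equation:slope-upper} give $R(sa')\le(2\vartheta+o(1))k$. The vector $s_0a'$ has the same energy as the maximizer $a$, whence
\begin{equation}
\label{equation:cost}
P(a')-P(a)\le P(a')-P(s_0a')=\int_{s_0}^1R(sa')\,\frac{ds}s\le(\vartheta+o(1))\Bigl(1-\frac{u_k}{c^2}\Bigr).
\end{equation}

By Step~1 we can pass to a subsequence with $a_k-b\to\xi_0\in[-\infty,\sqrt2]$. By \eqref{equation:derivative} and Step~2, $\partial_kP(a_1,\ldots,a_{k-1},b+\xi)\to2\phi(\xi)$ for every fixed $\xi$. Integrate over $a_k-b\le\xi\le z$, where $z\to\infty$, and apply Fatou's lemma:
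\[
\liminf\bigl(P(a')-P(a)\bigr)\ge2Q(\xi_0).
\]
If $\xi_0=-\infty$ then \eqref{equation:cost} gives $2\le\vartheta$. If $\xi_0$ is finite then $u_k/c^2\to1$, and \eqref{equation:cost} gives $Q(\xi_0)\le0$. Both are impossible, so $c\one$ is optimal for all large $k$.
\end{proof}

\end{document}
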